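\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wr}{\mathrm{Wr}}
\newcommand{\Bez}{\mathrm{Bez}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp Noise Amplification for Bandlimited Phase Retrieval]{Sharp Noise Amplification Rates for Inverting Spectrograms of Bandlimited Signals via Weighted Synchronization and Wronskian Inequalities}
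\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a signal $\x\in\C^d$ of bandwidth $\gamma$ from noisy, subsampled spectrogram measurements taken with a mask of length $\delta$. Perlmutter, Merhi, Viswanathan, and Iwen proved an error bound for this problem whose constant is exponential in $\gamma$ with a base of order $d/\delta$. We give a polynomial-time algorithm which, on the same data, lowers the base to the absolute constant $\Lambda=\ee^{4G/\pi}=3.2099\ldots$, where $G$ is Catalan's constant. We also show that no mask and no algorithm can achieve a smaller base when $\delta=o(d)$. When $4\gamma\delta\le d$, our upper and lower bounds agree to within a factor $\mathcal{O}(\gamma^5)$. For most signals the exponential factor can be replaced by $\log\gamma$, and with an explicit mask the number of measurements drops from $(2\gamma-1)(2\delta-1)$ to $6\gamma-3$. The main tool is a lower bound, with sharp exponential rate, for the Wronskian of two polynomials.
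\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the \emph{phase retrieval problem} one observes only the magnitudes of linear measurements of a signal and seeks to determine the signal from them. An important instance is the inversion of a spectrogram, i.e., of the squared magnitude of a short-time Fourier transform (STFT). It arises in ptychographic imaging \cite{Chapman,RB} and in speech processing \cite{GL}. In both applications the mask is much shorter than the signal, only some of its shifts are observed, and the data are noisy. The purpose of this paper is to determine how much noise can be tolerated when the signal is bandlimited, and to give an efficient algorithm which tolerates that much.

To describe the measurements, let $[n]_0=\{0,1,\ldots,n-1\}$ and fix integers $2\le\gamma,\delta\le d$. We call $\x\in\C^d$ \emph{$\gamma$-bandlimited} if its discrete Fourier transform satisfies $\supp(\widehat\x)\subseteq[\gamma]_0$. A \emph{mask} is a nonzero sequence $\m=(m_j)_{j\in\Z}$ supported in $[\delta]_0$. Given a positive integer $K$ and a divisor $L$ of $d$, we observe the $K\times L$ matrix $Y$ with entries
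\begin{equation}\label{eq:Y}
Y_{k,\ell}=\Big|\sum_{j=0}^{\delta-1}m_j\,x_{j+\ell d/L}\,\ee^{-2\pi\ii jk/K}\Big|^2+N_{k,\ell},\qquad k\in[K]_0,\ \ell\in[L]_0.
\end{equation}
Here the indices of $\x$ are read modulo $d$, and $N\in\mathbb{R}^{K\times L}$ is arbitrary noise. If $K$ divides $d$, then $Y$ is an equispaced submatrix of the full $d\times d$ spectrogram. We measure the noise by a number $\beta$ such that
\begin{equation}\label{eq:beta}
\|N\|_F\le\beta\|\x\|_2^2.
\end{equation}
Since $Y$ does not see a global phase, the quality of an estimate $\x_e$ of $\x\neq\mathbf 0$ is measured by
\[
\err(\x,\x_e)\coloneqq\min_{\phi\in[0,2\pi]}\frac{\|\x-\ee^{\ii\phi}\x_e\|_2}{\|\x\|_2}.
\]
The mask enters the error bounds through its ambiguity function
\[
A(\omega,\alpha)\coloneqq\sum_{j\in\Z}m_j\overline{m_{j+\omega}}\,\zeta^{j\alpha},\qquad \omega,\alpha\in\Z,\qquad\text{where }\zeta\coloneqq\ee^{2\pi\ii/d}.
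\]

Our starting point is the following theorem of Perlmutter, Merhi, Viswanathan, and Iwen. Their constant $\mu_2$ equals $d\mu$ in the notation below, by \cite[Lemma 3]{PMVI}.

\begin{thm}[See {\cite[Theorem 2]{PMVI}}]\label{thm:old}
Suppose that $\gamma\le2\delta-1<d$, that $K=2\delta-1$ and $L=2\gamma-1$ divide $d$, and that
\[
\mu\coloneqq\min_{|\omega|<\delta,\ |\alpha|<\gamma}|A(\omega,\alpha)|>0.
\]
There is an efficient algorithm which, for every nonzero $\gamma$-bandlimited $\x$ and all noise satisfying \eqref{eq:beta}, returns $\x_e$ with
\begin{equation}\label{eq:old}
\err(\x,\x_e)\le\frac{1+2\sqrt2}{\sigma_\gamma(W)}\cdot\frac{d\beta}{\mu\sqrt{KL}}.
\end{equation}
Here $\sigma_\gamma(W)$ is the smallest singular value of $W=(\zeta^{-jk})_{|j|<\delta,\,k\in[\gamma]_0}$.
\end{thm}

Theorem \ref{thm:old} applies to every bandlimited signal, and it uses fewer than $d$ measurements when $(2\gamma-1)(2\delta-1)<d$. In that very regime, however, $W$ is severely ill-conditioned. The coefficient vector of $(1-z)^{\gamma-1}$ has norm at least $2^{\gamma-1}/\sqrt\gamma$, and $W$ maps it to a vector whose entries have modulus at most $(2\pi\delta/d)^{\gamma-1}$. Hence
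\begin{equation}\label{eq:sigma}
\frac1{\sigma_\gamma(W)}\ge\frac1{\sqrt{2\gamma\delta}}\Big(\frac d{\pi\delta}\Big)^{\gamma-1}.
\end{equation}
This difficulty is visible in the experiments of \cite[Section 5.3]{PMVI}, where it is treated by an iterated Tikhonov method whose analysis is left open.

\subsection{Main Results}

We will show that the factor \eqref{eq:sigma} is not inherent in the problem, and we will identify the factor that is. We will also remove the restriction $\gamma\le2\delta-1$, which forces the number of measurements in Theorem \ref{thm:old} to be at least quadratic in $\gamma$.

Our algorithm works with a set of offsets $J\subseteq[\delta]_0$ with $|J|\ge2$. We call $J$ \emph{admissible} if, for all $\omega$ in the difference set $J-J$ and all $|\alpha|<\gamma$,
\begin{equation}\label{eq:adm}
4(\gamma-1)|\omega|\le d,\qquad A(\omega,\alpha)\neq0,\qquad A(\omega+rK,\alpha)=0\quad\text{for all }r\in\Z\setminus\{0\}.
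\end{equation}
The last condition says that the lags in $J-J$ are not aliased. We set
\[
\mu_J\coloneqq\min_{\omega\in J-J,\ |\alpha|<\gamma}|A(\omega,\alpha)|,\qquad
\tau_J\coloneqq\Big(\frac1{|J|}\sum_{j,k\in J,\ j<k}(k-j)^2\Big)^{1/2}.
\]
A $\gamma$-bandlimited signal has the form $x_j=p(\zeta^j)$ for a unique polynomial $p$ of degree less than $\gamma$. For $\x\ne\mathbf 0$ we let
\[
H(\x)\coloneqq\int_0^{2\pi}|p(\ee^{\ii t})|^2\,\frac{dt}{2\pi}\int_0^{2\pi}|p(\ee^{\ii t})|^{-2}\,\frac{dt}{2\pi}\in[1,\infty].
\]
Finally, with $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ denoting Catalan's constant, we put
\[
\Lambda\coloneqq\ee^{4G/\pi}=3.2099\ldots,\qquad \Gamma(\x)\coloneqq\min\{\Lambda^{\gamma-2},\,\pi H(\x)\}.
\]

\begin{thm}[Recovery Guarantee for Algorithm \ref{alg}]\label{thm:upper}
Let $L\ge2\gamma-1$ divide $d$, let $J$ be admissible, and let $\x\neq\mathbf 0$ be $\gamma$-bandlimited. Run Algorithm \ref{alg} of Section \ref{sec:rec} with a tolerance $\nu>0$, and suppose that $\max\{\|N\|_F,\nu\}\le\beta\|\x\|_2^2$. Then the algorithm stops after at most $2+\log_2\max\{1,\|N\|_F/\nu\}$ passes, and its output satisfies
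\begin{equation}\label{eq:upper}
\err(\x,\x_e)\le\frac{16\,\gamma\,\Gamma(\x)\,d}{\tau_J}\cdot\frac{d\beta}{\mu_J\sqrt{KL}}.
\end{equation}
\end{thm}

Each pass solves one $\gamma\times\gamma$ Hermitian eigenvalue problem. The noise need not be small and its size need not be known, since $\nu$ may be taken arbitrarily small at logarithmic cost. Three choices of $J$ are of particular interest.

\begin{cor}\label{cor:masks}
Let $d\ge4\gamma-4$ and $\kappa\coloneqq\min\{\delta,\,1+\lfloor d/(4\gamma-4)\rfloor\}$, and let $L,\x,\nu,\beta$ be as in Theorem \ref{thm:upper}. In each of the following cases there is an explicit admissible set for which Algorithm \ref{alg} achieves
\[
\err(\x,\x_e)\le C\,\gamma\,\Gamma(\x)\,\frac{d^2\beta}{\sqrt{KL}}.
\]
\begin{enumerate}
\item[(i)] The mask is any mask with $\mu>0$, $K\ge\delta+\kappa-1$, and $C=64/(\mu\kappa^{3/2})$.
\item[(ii)] The mask equals $\kappa^{-1/2}$ on $[\kappa]_0$ and zero elsewhere, $K\ge2\kappa-1$, and $C=512/\kappa^{3/2}$.
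\item[(iii)] The mask has the two nonzero entries $m_0=m_s=1/\sqrt2$, where $s$ is the largest integer less than $\kappa$ that is not divisible by $3$, $K=3$, and $C=96/\kappa$.
\end{enumerate}
\end{cor}

The hypotheses of Theorem \ref{thm:old} imply $d\ge2K\ge2\gamma>L$, and hence $d\ge2L=4\gamma-2$. Part (i) therefore applies to every mask and every data set covered by that theorem. If in addition $KL\le d$, then $\kappa=\delta$, and part (i) amounts to the replacement
\[
\frac{1+2\sqrt2}{\sigma_\gamma(W)}\quad\longrightarrow\quad64\,\gamma\,\Lambda^{\gamma-2}\,\frac d{\delta^{3/2}}
\]
in \eqref{eq:old}. By \eqref{eq:sigma}, this divides the bound by at least $\frac1{75}\gamma^{-3/2}(d/(\pi\Lambda\delta))^{\gamma-2}$. As $d/\delta\ge2\gamma$ in this regime, the gain is superexponential in $\gamma$.

Part (iii), with $L=2\gamma-1$ as in Theorem \ref{thm:old}, recovers every bandlimited signal from $6\gamma-3$ measurements, for any $\delta\ge2$. No measurement design can succeed with fewer than $(4-o(1))\gamma$ \cite{HMW}. Moreover, Proposition \ref{prop:typical} in Section \ref{sec:rec} shows that $\Gamma(\x)=\mathcal O(\epsilon^{-1}\log(\gamma/\epsilon))$ for all but an $\epsilon$-fraction of bandlimited signals. Thus the same algorithm has no exponential factor at all on most inputs.

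Our second theorem shows that the exponential factor is unavoidable in the worst case.

\begin{thm}[Lower Bound for All Masks and Algorithms]\label{thm:lower}
Let $\m$ be any mask, let $K\ge1$, and let $L$ divide $d$. Put $M=\|\m\|_1^2$; if $K\ge2\delta-1$, one may instead put $M=\sqrt{2\delta}\,\|\m\|_2^2$. Let
\[
h\coloneqq\Big\lceil\frac{2\pi(\gamma-1)(\delta-1)}d\Big\rceil,\qquad\Theta\coloneqq\binom{2\gamma-3+h}{h}.
\]
For every $\beta>0$ and every map $\Psi:\mathbb R^{K\times L}\to\C^d$, there are a nonzero $\gamma$-bandlimited $\x$ and noise satisfying \eqref{eq:beta} such that
\[
\err(\x,\Psi(Y))\ge\min\Big\{\frac1{\sqrt2},\ \frac{\Lambda^{\gamma-1}}{100\,\gamma^2\,\Theta}\cdot\frac{d^2\beta}{\delta M\sqrt{KL}}\Big\}.
\]
\end{thm}

To compare the two theorems, define the \emph{optimal amplification} $C_{\mathrm{opt}}$ as follows. It is the infimum of all $C$ for which some mask with $\|\m\|_2=1$ and some map $\Psi$ achieve $\err(\x,\Psi(Y))\le C\beta$ for all $\beta>0$, all nonzero $\gamma$-bandlimited $\x$, and all noise satisfying \eqref{eq:beta}.

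\begin{cor}\label{cor:sharp}
Let $d\ge4\gamma-4$ and $K\ge2\delta-1$, and let $L\ge2\gamma-1$ divide $d$. If $4(\gamma-1)(\delta-1)\le d$, then
\[
\frac{\Lambda^{\gamma-1}}{300\,\gamma^4}\ \le\ \frac{\delta^{3/2}\sqrt{KL}}{d^2}\,C_{\mathrm{opt}}\ \le\ 512\,\gamma\,\Lambda^{\gamma-2}.
\]
More generally, the middle quantity equals $(\Lambda+o(1))^\gamma$ whenever $\gamma\to\infty$ and $\delta/d\to0$.
\end{cor}

The first statement covers the whole regime in which Theorem \ref{thm:old} uses at most $d$ measurements, and there it gives the exact order of $C_{\mathrm{opt}}$ in $d$, $\delta$, $K$, and $L$. In the same regime, Theorem \ref{thm:lower} shows that Corollary \ref{cor:masks}(iii) is optimal to within $\mathcal O(\gamma^5)$ among masks with the same $\ell^1$ norm. We do not determine the rate when $\delta$ is a fixed fraction of $d$, and for such long masks \eqref{eq:old} may be smaller than \eqref{eq:upper}.

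\subsection{Related Work}

Wigner distribution deconvolution (WDD) goes back to \cite{RB,Chapman}. Its aliased discrete form is due to \cite{PMVI}, and the first step of our algorithm is taken from there. Later developments include \cite{IPSV,Melnyk}. For bandlimited functions on the line, Alaifari and Wellershoff \cite{AW} proved uniqueness theorems without stability estimates. Chen, Lu, Sun, and Zhao \cite{CLSZ} recently proved error bounds for a related problem in the Paley--Wiener space under a nondegeneracy condition on the signal. We are not aware of an earlier guarantee for \eqref{eq:Y} that holds for all bandlimited signals and avoids the factor \eqref{eq:sigma}.

The closest predecessor of Corollary \ref{cor:masks}(iii) is the work of Bodmann and Hammen \cite{BH}. They recover every polynomial of degree less than $\gamma$ from $6\gamma-3$ magnitudes, namely samples of $|p(z)|$ and of two interference patterns between $p$ and a rotated copy of $p$. Thus the count $6\gamma-3$, and the idea of interpolating three such patterns, are theirs. The guarantee \cite[Theorem 1.1]{BH} requires the relative noise to be below $\exp(-c\gamma^2\log\gamma)$, and its constant is at least $\exp(c\gamma^2\log\gamma)$. Taking $L=2\gamma-1$ and $d=2L$ in Corollary \ref{cor:masks}(iii) gives a frame of the same size with constant $\gamma^{\mathcal O(1)}\Lambda^\gamma$ at every noise level.

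Our synchronization step also has several ancestors. Leading eigenvectors of small blocks are used in \cite{IPSaabV,Preskitt}, and weighted angular synchronization is analyzed in \cite{Preskitt,FKM}. Recovery by minimizing a quadratic form built from interference data appears in \cite{RDN,BH}. We minimize over bandlimited signals only, and we add a term that keeps the estimate small wherever the data are small. This term is what allows us to dispense with lower bounds on $|x_j|$.

Lower bounds for phase retrieval are usually obtained, as here, by changing the relative phase of two nearly separated components; see \cite{CCD,AG,IMP}. In particular, exponential growth of stability constants along subspaces of bandlimited functions was exhibited by Cahill, Casazza, and Daubechies \cite{CCD}. Our two components come from splitting a set of equally spaced zeros into two arcs. This is the extremal construction for Boyd's inequality on products of polynomials \cite{Boyd}, which is also the origin of the constant $\Lambda$.

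To prove the upper bound we pass from products to Wronskians. For this we use Bethe vectors of the Gaudin model \cite{Gaudin}, whose relation to Wronskians is well established \cite{Scherbak,MTV}. Karp and Purbhoo \cite{KP} express the Pl\"ucker coordinates of a space of polynomials as eigenvalues of operators built from the zeros of its Wronskian, and Eremenko and Zhang \cite{EZ} have derived analytic estimates from their formula. Our Lemmas \ref{lem:bethe} and \ref{lem:bez} belong to this circle of ideas, and we give them short direct proofs. We have not seen the resulting inequalities, Theorem \ref{thm:wr}, elsewhere.

Section \ref{sec:prelim} fixes notation and collects preliminary lemmas. Section \ref{sec:wr} proves the Wronskian inequalities and constructs nearly extremal pairs for them. Section \ref{sec:rec} presents the algorithm and proves the results stated above, and Section \ref{sec:future} lists open questions. Routine proofs are deferred to the appendix.

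\section{Notation and Preliminary Results}\label{sec:prelim}

Let $\T$ be the unit circle and $\Pol_n$ the space of complex polynomials of degree at most $n$. For functions on $\T$, we let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product for normalized arc length, and $\|\cdot\|_\infty$ the maximum norm. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $z_\ell=\ee^{2\pi\ii\ell/L}$. If $g$ is a linear combination of $r\le L$ consecutive integer powers of $z$, then orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:quad}
\frac1L\sum_{\ell\in[L]_0}|g(wz_\ell)|^2=\|g\|^2\quad\text{for all }w\in\T,\qquad\text{and}\qquad\|g\|_\infty^2\le r\|g\|^2.
\end{equation}
In the same way, $x_j=p(\zeta^j)$ with $p\in\Pol_{\gamma-1}$ implies $\|\x\|_2^2=d\|p\|^2$.

For elements $a,b$ of a complex inner product space, we let
\[
\dist(a,b)\coloneqq\min_\phi\|a-\ee^{\ii\phi}b\|,\qquad\|a\wedge b\|^2\coloneqq\|a\|^2\|b\|^2-|\langle a,b\rangle|^2.
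\]
Lagrange's identity states that $\|a\wedge b\|^2=\sum_{j<k}|a_jb_k-a_kb_j|^2$ for vectors. For functions on $\T$, it states that $\|a\wedge b\|^2$ is half the mean of $|a(z)b(w)-a(w)b(z)|^2$ over $\T^2$. The map $a\mapsto\|a\wedge g\|$ is a seminorm bounded by $\|a\|\|g\|$, so
\begin{equation}\label{eq:tri}
\|a\wedge g\|\le\|b\wedge g\|+\dist(a,b)\|g\|.
\end{equation}
The first two lemmas below are proved in the appendix.

\begin{lem}\label{lem:rankone}
Let $a,b$ be vectors and $\varepsilon=\|aa^*-bb^*\|_F$. Then
\begin{enumerate}
\item $\big|\|a\|^2-\|b\|^2\big|\le\varepsilon$ and $\|a\wedge b\|^2\le\varepsilon^2/2$,
\item $\dist(a,b)^2\,(\|b\|^2+\varepsilon)\le4\varepsilon^2$,
\item $\dist(a,b)\,\|a\|\le\big|\|a\|^2-\|b\|^2\big|+2\|a\wedge b\|$.
\end{enumerate}
\end{lem}

The next lemma is the case of the aliased WDD formula \cite[Theorem 4]{PMVI} that we need. For $p\in\Pol_{\gamma-1}$ and $\omega\in\Z$, define $R_\omega$ and its coefficients $c_{\omega,\alpha}$ by
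\[
R_\omega(z)\coloneqq p(z)\overline{p(\zeta^\omega z)}=\sum_{|\alpha|<\gamma}c_{\omega,\alpha}z^\alpha,\qquad z\in\T.
\]
We also set
\begin{equation}\label{eq:Ytilde}
\widetilde Y_{\omega,\alpha}\coloneqq\frac1{KL}\sum_{k,\ell}Y_{k,\ell}\,\ee^{-2\pi\ii\omega k/K}z_\ell^{-\alpha},
\end{equation}
and define $\widetilde N$ from $N$ by the same formula.

\begin{lem}\label{lem:wdd}
Let $x_j=p(\zeta^j)$ with $p\in\Pol_{\gamma-1}$. Then
\begin{equation}\label{eq:expand}
Y_{k,\ell}-N_{k,\ell}=\sum_{|\omega|<\delta}\ee^{2\pi\ii\omega k/K}\sum_jm_j\overline{m_{j+\omega}}\,R_\omega(\zeta^jz_\ell).
\end{equation}
If $L\ge2\gamma-1$, then for all $\omega\in\Z$ and $|\alpha|<\gamma$,
\[
\widetilde Y_{\omega,\alpha}=\sum_{r\in\Z}A(\omega+rK,\alpha)\,c_{\omega+rK,\alpha}+\widetilde N_{\omega,\alpha}.
\]
\end{lem}

We will use two classical inequalities without proof. The constant $\ee^{2G/\pi}=1.79162\ldots$ in the first is the Mahler measure of $1+z+w-zw$.

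\begin{lem}[Boyd \cite{Boyd}]\label{lem:boyd}
If $f$ and $g$ are complex polynomials whose product has degree $k$, then $\|f\|_\infty\|g\|_\infty\le\ee^{2Gk/\pi}\|fg\|_\infty$.
\end{lem}

\begin{lem}[M. Riesz; see {\cite[Section 5.1]{BE}}]\label{lem:riesz}
Let $S$ be a real trigonometric polynomial of degree at most $k$, where $k\ge1$, with $|S|\le1$ and $S(0)=1$. Then $S(t)\ge\cos(kt)$ for $|t|\le\pi/(2k)$.
\end{lem}

\section{Wronskian Inequalities for Stable Phase Retrieval}\label{sec:wr}

For $u,v\in\Pol_n$, the Wronskian and the Bezoutian are the polynomials
\[
\Wr(u,v)\coloneqq u'v-uv'\in\Pol_{2n-2},\qquad\Bez(z,w)\coloneqq\frac{u(z)v(w)-u(w)v(z)}{z-w}.
\]
We write $\Wr$ when the pair is clear, and note that $\Bez(w,w)=\Wr(w)$.

Our algorithm will produce a polynomial $f$ which is nearly proportional to the unknown $p$ on short arcs, in the sense that $p(z)f(w)-p(w)f(z)$ is small for certain nearby $z,w\in\T$. Part (b) of the following theorem converts this into a bound on $\Wr(p,f)$. Part (a) then shows that $f$ and $p$ are nearly proportional on the whole circle.

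\begin{thm}\label{thm:wr}
Let $n\ge1$ and $u,v\in\Pol_n$.
\begin{enumerate}
\item[(a)] We have $\|u\wedge v\|\le\Lambda^{n-1}\|\Wr(u,v)\|_\infty$.
\item[(b)] If $0<\theta\le\pi$ and $(n-1)\theta<\pi$, then
\[
\max_{z\in\T}\big|u(\ee^{\ii\theta}z)v(z)-u(z)v(\ee^{\ii\theta}z)\big|\ge2\sin\Big(\frac\theta2\Big)\cos^2\Big(\frac{(n-1)\theta}2\Big)\|\Wr(u,v)\|_\infty.
\]
\end{enumerate}
\end{thm}

Both parts follow from one fact: $\Bez(z,w)$ is a convex combination of products $f(z)g(w)$ with $fg=\Wr$. We first prove a version of this fact that corresponds to $w=\infty$. By \emph{balanced weights} on $\{1,\ldots,2k\}$ we mean numbers $q_X\ge0$, indexed by the $k$-element subsets $X$, such that $\sum_Xq_X=1$ and $q_X=q_{X^c}$.

\begin{lem}\label{lem:bethe}
Let $k\ge1$ and $b_1,\ldots,b_{2k}\in\C$. Let $t_1,\ldots,t_k\in\C\setminus\{b_1,\ldots,b_{2k}\}$ be distinct and satisfy
\begin{equation}\label{eq:bethe}
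\sum_{i=1}^{2k}\frac1{t_j-b_i}=\sum_{r\ne j}\frac2{t_j-t_r},\qquad1\le j\le k.
\end{equation}
Then there are balanced weights such that
\[
\prod_{j=1}^k(\xi-t_j)=\sum_Xq_X\prod_{i\in X}(\xi-b_i)\qquad\text{for all }\xi\in\C.
\]
\end{lem}

\begin{proof}
Consider the graded commutative algebra $\mathcal R=\C[y_1,\ldots,y_{2k}]/(y_1^2,\ldots,y_{2k}^2)$, and declare the monomials $y_X=\prod_{i\in X}y_i$ to be orthonormal. Let $E$ be multiplication by $\sigma=\sum_iy_i$. Its adjoint is $E^*=\sum_i\partial_i$, where $\partial_iy_X=y_{X\setminus\{i\}}$ if $i\in X$ and $\partial_iy_X=0$ otherwise. Checking on monomials shows that
\begin{equation}\label{eq:comm}
E^*E-EE^*=(2k-2r)I\quad\text{on the elements of degree }r.
\end{equation}
Put $c_{ji}=1/(t_j-b_i)$ and define
\[
\ell_j=\sum_ic_{ji}y_i,\qquad\psi=\ell_1\cdots\ell_k=\sum_{|X|=k}\psi_Xy_X.
\]
This is the Bethe vector associated with \eqref{eq:bethe}. We verify three of its standard properties.

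First, $\psi\ne0$. By \eqref{eq:comm}, $\|E\varphi\|^2\ge(2k-2r)\|\varphi\|^2$ for $\varphi$ of degree $r$, so $E$ is injective in degrees $r<k$. The automorphism $y_i\mapsto c_{ji}y_i$ sends $\sigma$ to $\ell_j$. Hence multiplication by $\ell_j$ is also injective in these degrees, and the product $\ell_1\cdots\ell_k$ is nonzero.

Second, $E^*\psi=0$. Let $\psi^{(j)}$ and $\psi^{(j,r)}$ be the products obtained from $\psi$ by omitting $\ell_j$, and by omitting both $\ell_j$ and $\ell_r$. Since $y_i^2=0$,
\[
\partial_i\psi=\sum_jc_{ji}\prod_{r\ne j}(\ell_r-c_{ri}y_i)=\sum_jc_{ji}\psi^{(j)}-\sum_j\sum_{r\ne j}c_{ji}c_{ri}\,y_i\,\psi^{(j,r)}.
\]
We sum over $i$ and use $\sum_ic_{ji}c_{ri}y_i=(\ell_r-\ell_j)/(t_j-t_r)$. Together with \eqref{eq:bethe}, this gives
\[
E^*\psi=\sum_j\Big(\sum_ic_{ji}\Big)\psi^{(j)}-\sum_j\sum_{r\ne j}\frac{\psi^{(j)}-\psi^{(r)}}{t_j-t_r}
=\sum_j\Big(\sum_ic_{ji}-\sum_{r\ne j}\frac2{t_j-t_r}\Big)\psi^{(j)}=0.
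\]

Third, $|\psi_X|=|\psi_{X^c}|$. By \eqref{eq:comm} with $r=k$ we also have $E\psi=0$, so $\psi$ is fixed by $\exp(E)\exp(-E^*)\exp(E)$. Under the identification $\mathcal R=\bigotimes_i\operatorname{span}\{1,y_i\}$, this operator acts on each factor by $1\mapsto y_i$ and $y_i\mapsto-1$. It therefore sends $y_X$ to $(-1)^{|X|}y_{X^c}$, which proves the claim.

It follows that $q_X=|\psi_X|^2/\|\psi\|^2$ are balanced weights. Now fix $\xi$, and let $D$ be the algebra endomorphism of $\mathcal R$ given by $y_i\mapsto(\xi-b_i)y_i$. Then $D\ell_j=(\xi-t_j)\ell_j+\sigma$, so
\[
D\psi=\prod_j(\xi-t_j)\,\psi+E\varphi\quad\text{for some }\varphi\in\mathcal R.
\]
Since $E^*\psi=0$, we obtain $\langle D\psi,\psi\rangle=\prod_j(\xi-t_j)\|\psi\|^2$. On the other hand, $D$ is diagonal in the monomial basis, so $\langle D\psi,\psi\rangle=\sum_X|\psi_X|^2\prod_{i\in X}(\xi-b_i)$. Comparing these expressions proves the lemma.
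\end{proof}

A M\"obius change of variable now gives the general statement.

\begin{lem}\label{lem:bez}
Let $n\ge2$ and $u,v\in\Pol_n$. Suppose that $\Wr=\Wr(u,v)$ has degree $2n-2$, with zeros $a_1,\ldots,a_{2n-2}$ listed with multiplicity, and let $\Wr(w)\neq0$. Then there are balanced weights on $\{1,\ldots,2n-2\}$ such that
\begin{equation}\label{eq:bez}
\Bez(z,w)=\Wr(w)\sum_Xq_X\prod_{i\in X}\frac{z-a_i}{w-a_i}\qquad\text{for all }z\in\C.
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde u(\xi)=\xi^nu(w+1/\xi)$ and $\tilde v(\xi)=\xi^nv(w+1/\xi)$. The map $u\mapsto\tilde u$ is a linear bijection of $\Pol_n$, and $u(w)$ is the coefficient of $\xi^n$ in $\tilde u$. With $b_i=1/(a_i-w)$, we have
\[
V(\xi)\coloneqq\Wr(\tilde u,\tilde v)(\xi)=-\xi^{2n-2}\,\Wr(w+1/\xi)=-\Wr(w)\prod_i(\xi-b_i).
\]
Moreover,
\[
g(\xi)\coloneqq v(w)\tilde u(\xi)-u(w)\tilde v(\xi)=\xi^{n-1}\Bez(w+1/\xi,w)
\]
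has degree $n-1$ and leading coefficient $\Wr(w)$. Let $t_1,\ldots,t_{n-1}$ be its zeros.

Assume first that $g$ and $V$ have no common zero. Choose $f\in\operatorname{span}\{\tilde u,\tilde v\}$ with $f'g-fg'=V$. At $t_j$ we have $V=-fg'\ne0$ and $V'=-fg''$. Hence the $t_j$ are distinct, and $V'/V=g''/g'$ at each of them. This is \eqref{eq:bethe} with $k=n-1$, so Lemma \ref{lem:bethe} gives
\[
g(\xi)=\Wr(w)\sum_Xq_X\prod_{i\in X}(\xi-b_i).
\]
For $\xi=1/(z-w)$ we have $\xi-b_i=\xi(z-a_i)/(w-a_i)$, and \eqref{eq:bez} follows.

In general, the resultant of $g$ and $V$, taken with degrees $n-1$ and $2n-2$, is a polynomial in the coefficients of $u$ and $v$. It is not identically zero, since $\tilde u=\xi^n$ and $\tilde v=\xi^{n-1}-1$ give the coprime polynomials $g=1-\xi^{n-1}$ and $V=\xi^{2n-2}-n\xi^{n-1}$. So $(u,v)$ is a limit of pairs to which the first case applies. The zeros of their Wronskians converge when suitably ordered, and their weights converge along a subsequence. Thus \eqref{eq:bez} passes to the limit.
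\end{proof}

We can now prove both inequalities.

\begin{proof}[The Proof of Theorem \ref{thm:wr}]
If $n=1$, then $\Bez=\Wr$ is a constant of modulus $\|u\wedge v\|$, and both parts hold with equality. Let $n\ge2$. By continuity we may assume that $\Wr$ has degree exactly $2n-2$, and we write $\Wr(z)=c\prod_i(z-a_i)$.

For part (a), let $z,w\in\T$ with $\Wr(w)\ne0$. By Lemma \ref{lem:bez}, $\Bez(z,w)$ is a convex combination of the numbers $c\prod_{i\in X}(z-a_i)\prod_{i\notin X}(w-a_i)$. By Lemma \ref{lem:boyd}, each of these has modulus at most $\Lambda^{n-1}\|\Wr\|_\infty$. Hence, by continuity,
\[
|u(z)v(w)-u(w)v(z)|\le|z-w|\,\Lambda^{n-1}\|\Wr\|_\infty\qquad\text{on }\T^2.
\]
The mean of $|z-w|^2$ over $\T^2$ is $2$, so (a) follows from Lagrange's identity.

For part (b), we will show that the terms of \eqref{eq:bez} cannot cancel near a maximum point of $|\Wr|$. After rotating the variable, we may assume that $|\Wr(1)|=\|\Wr\|_\infty$. Put
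\[
\phi=\frac{(n-1)\theta}2<\frac\pi2,\qquad z=\ee^{\ii\theta/2},\qquad w=\ee^{-\ii\theta/2},\qquad\varphi_i(t)=\ee^{-\ii t/2}(\ee^{\ii t}-a_i).
\]
Let $T$ be the constant multiple of $\prod_{|a_i|\le1}\varphi_i\prod_{|a_i|>1}\overline{\varphi_i}$ with $T(0)=1$. It is a trigonometric polynomial of degree at most $n-1$, and $|T(t)|=|\Wr(\ee^{\ii t})|/\|\Wr\|_\infty\le1$. Lemma \ref{lem:riesz} gives $\operatorname{Re}T(t)\ge\cos\phi>0$ for $|t|\le\theta/2$. For these $t$ it follows that
\begin{equation}\label{eq:T}
|\Wr(\ee^{\ii t})|\ge\cos\phi\,\|\Wr\|_\infty\qquad\text{and}\qquad|\arg T(t)|\le\phi.
\end{equation}

In particular, no $\varphi_i$ vanishes on $[-\theta/2,\theta/2]$. Let $\lambda_i$ be the increment of a continuous branch of $\log\varphi_i$ over this interval. Since
\[
\frac d{dt}\arg\varphi_i(t)=\frac{1-|a_i|^2}{2|\ee^{\ii t}-a_i|^2},
\]
every factor of $T$ has nondecreasing argument. The increment of $\arg T$ is therefore $\sum_i|\operatorname{Im}\lambda_i|$, and by \eqref{eq:T} it is at most $2\phi$. Consequently, the numbers
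\[
h_X=\frac12\Big(\sum_{i\in X}\lambda_i-\sum_{i\notin X}\lambda_i\Big)
\]
satisfy $|\operatorname{Im}h_X|\le\phi$ and $h_{X^c}=-h_X$.

We have $(z-a_i)/(w-a_i)=\ee^{\ii\theta/2}\ee^{\lambda_i}$, and $|\exp\sum_i\lambda_i|=|\Wr(z)/\Wr(w)|$. Thus \eqref{eq:bez} and the symmetry $q_X=q_{X^c}$ give
\[
|\Bez(z,w)|=\sqrt{|\Wr(z)\Wr(w)|}\;\Big|\sum_Xq_X\cosh h_X\Big|.
\]
Finally, $\operatorname{Re}\cosh h_X=\cosh(\operatorname{Re}h_X)\cos(\operatorname{Im}h_X)\ge\cos\phi$. Combining this with \eqref{eq:T} yields $|\Bez(z,w)|\ge\cos^2\phi\,\|\Wr\|_\infty$. As $|z-w|=2\sin(\theta/2)$, this proves (b).
\end{proof}

When one of the polynomials stays away from zero, the exponential factor in part (a) is not needed.

\begin{lem}\label{lem:Gamma}
Let $p,f\in\Pol_{\gamma-1}$ with $p\ne0$, and let $x_j=p(\zeta^j)$. Then $\|p\wedge f\|\le\Gamma(\x)\|\Wr(p,f)\|_\infty$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:wr}(a), it suffices to prove the bound with $\pi H(\x)$ in place of $\Gamma(\x)$. We may assume $H(\x)<\infty$, so that $p$ has no zero on $\T$. The quotient $g=f/p$ satisfies $|g'|=|\Wr|/|p|^2$. One of the two arcs from $1$ to a given point of $\T$ carries at most half of the integral of $|g'|$, so
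\[
\|g-g(1)\|_\infty\le\frac12\|\Wr\|_\infty\int_0^{2\pi}|p(\ee^{\ii t})|^{-2}\,dt.
\]
The lemma follows because $\|p\wedge f\|=\|p\wedge(f-g(1)p)\|\le\|p\|^2\|g-g(1)\|_\infty$.
\end{proof}

\subsection{Nearly Extremal Pairs}

We next construct two large orthogonal polynomials that are nearly proportional on every short arc. They will supply the signals in Theorem \ref{thm:lower}.

\begin{lem}\label{lem:pair}
For every $n\ge1$ there are $u,v\in\Pol_n$ with the following properties.
\begin{enumerate}
\item On $\T$ we have $\overline{u(z)}=z^{-n}u(z)$ and $\overline{v(z)}=z^{-n}v(z)$.
\item We have $\langle u,v\rangle=0$ and $\|u\|^2=\|v\|^2\ge\Lambda^n/(n+1)$.
\item For every integer $h\ge1$, every $z\in\T$, and every $w\in\C$ with $|z-w|\le h/n$,
\[
|u(z)v(w)-u(w)v(z)|\le11\,n\binom{2n-1+h}h|z-w|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi_j=\frac\pi2+\frac{(2j-1)\pi}{2n}$ for $1\le j\le n$, and set
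\[
u(z)=c_1\prod_{j=1}^n(z-\ee^{\ii\phi_j}),\qquad v(z)=c_2\prod_{j=1}^n(z+\ee^{\ii\phi_j}).
\]
All the zeros lie on $\T$, so unimodular constants $c_1,c_2$ can be chosen for which (1) holds.

The $2n$ zeros of $uv$ are equally spaced, so $uv=c_1c_2(z^{2n}-c_3)$ with $|c_3|=1$. By (1), $\langle u,v\rangle$ is the coefficient of $z^n$ in $uv$, which is zero. Also $\|u\|=\|v\|$, because $|v(z)|=|u(-z)|$. The function $F(\phi)=\log|1-\ee^{\ii\phi}|=-\sum_{k\ge1}\cos(k\phi)/k$ is concave on $(0,2\pi)$, so its midpoint sums dominate its integral:
\[
\log|u(1)|=\sum_{j=1}^nF(\phi_j)\ge\frac n\pi\int_{\pi/2}^{3\pi/2}F(\phi)\,d\phi=\frac{2Gn}\pi.
\]
Since $|u(1)|^2\le(n+1)\|u\|^2$, we obtain (2).

For (3), let $D_0\le D_1\le\cdots\le D_{2n-1}$ be the distances from $z$ to the zeros of $uv$. Then $D_0\le\pi/(2n)$. For $k\ge1$ the corresponding angular distance is at least $k\pi/(2n)$, so $D_k\ge k/n$. Dividing $z^{2n}-c_3$ by one of its linear factors leaves a polynomial with $2n$ unimodular coefficients, so $\prod_{k\ge1}D_k\le2n$. For $|w-z|\le h/n$, both $|u(z)v(w)|$ and $|u(w)v(z)|$ are therefore at most
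\[
\prod_{k=0}^{2n-1}\Big(D_k+\frac hn\Big)\le\Big(\frac\pi{2n}+\frac hn\Big)\,2n\prod_{k=1}^{2n-1}\Big(1+\frac hk\Big)=(\pi+2h)\binom{2n-1+h}h.
\]
The polynomial $w\mapsto u(z)v(w)-u(w)v(z)$ vanishes at $w=z$. The Schwarz lemma on the disc $|w-z|\le h/n$ now gives (3), since $2(\pi+2h)/h\le11$.
\end{proof}

\begin{remark}
Taking $h=1$ and letting $w\to z$ shows that this pair has $\|\Wr\|_\infty\le22n^2$, whereas $\|u\wedge v\|\ge\Lambda^n/(n+1)$. Hence the base $\Lambda$ in Theorem \ref{thm:wr}(a) cannot be lowered.
\end{remark}

\section{Recovery Guarantees}\label{sec:rec}

This section presents Algorithm \ref{alg} and proves the results of Section \ref{sec:intro}. We begin with two propositions, proved in the appendix, which control the mask-dependent and the signal-dependent constants in \eqref{eq:upper}.

\begin{proposition}\label{prop:masks}
In the three cases of Corollary \ref{cor:masks}, the following sets are admissible:
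\begin{enumerate}
\item[(i)] $J=[\kappa]_0$, for which $\mu_J\tau_J\ge\mu\kappa^{3/2}/4$;
\item[(ii)] $J=[\lfloor\kappa/2\rfloor+1]_0$, for which $\mu_J\tau_J\ge\kappa^{3/2}/32$;
\item[(iii)] $J=\{0,s\}$, for which $\mu_J\tau_J\ge\kappa/6$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:typical}
Let $\x$ be uniformly distributed on the unit sphere of the space of $\gamma$-bandlimited signals, and let $0<\epsilon<1$. With probability at least $1-\epsilon$,
\[
H(\x)\le\frac8\epsilon\Big(1+2\log\frac{60\gamma}\epsilon\Big).
\]
\end{proposition}

For $f\in\Pol_{\gamma-1}$ and $\ell\in[L]_0$, let
\[
P_\ell f\coloneqq\big(f(\zeta^jz_\ell)\big)_{j\in J}\in\C^J.
\]
Thus $\x_\ell\coloneqq P_\ell p$ lists the entries of $\x$ at the offsets $J$ from the $\ell$-th position of the mask. The algorithm first estimates each $\x_\ell$ up to its own phase. It then looks for one polynomial whose local pieces are nearly parallel to these estimates and not much larger than them.

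\begin{algorithm}[htbp]
\raggedright
\textbf{Inputs}
\begin{enumerate}
\item The measurements $Y$ from \eqref{eq:Y}, the mask $\m$, and the bandwidth $\gamma$.
\item An admissible set $J$ and a tolerance $\nu>0$.
\end{enumerate}
\textbf{Steps}
\begin{enumerate}
\item Compute $\widetilde Y$ as in \eqref{eq:Ytilde}. For $\omega\in J-J$, let $\widetilde R_\omega(z)=\sum_{|\alpha|<\gamma}\widetilde Y_{\omega,\alpha}\,z^\alpha/A(\omega,\alpha)$.
\item For $\ell\in[L]_0$, form the matrix $M_\ell=\big(\widetilde R_{k-j}(\zeta^jz_\ell)\big)_{j,k\in J}$.
\item Choose $\y_\ell\in\C^J$ minimizing $\|M_\ell-\y_\ell\y_\ell^*\|_F$, using the leading eigenpair of $\frac12(M_\ell+M_\ell^*)$.
\item Set $\rho=\big(\frac1{L|J|}\sum_\ell\|\y_\ell\|^2\big)^{1/2}$ and $t=2\sqrt{|J|}\,\nu/(\mu_J\sqrt{KL})$.
\item Compute the smallest eigenvalue $\lambda$, and a corresponding eigenvector $g$ with $\|g\|=1$, of the Hermitian form on $\Pol_{\gamma-1}$ given by
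\[
Q_t(f)=\frac1L\sum_{\ell\in[L]_0}\Big(\|\y_\ell\wedge P_\ell f\|^2+\frac{t^2\,\|P_\ell f\|^2}{\|\y_\ell\|^2+t}\Big).
\]
\item If $\rho^2\lambda>6t^2$, replace $t$ by $2t$ and return to Step (5). Otherwise set $f=\rho g$.
\end{enumerate}
\textbf{Output}

The estimate $\x_e=\big(f(\zeta^j)\big)_{j\in[d]_0}$.
\caption{\textbf{Wigner Deconvolution and Weighted Synchronization over Polynomials}}\label{alg}
\end{algorithm}

A \emph{pass} is one execution of Steps (5) and (6). We work in exact arithmetic, regard $A$ as precomputed, and count an eigendecomposition as having cubic cost. Steps (1)--(4) then take $\mathcal O(KL\log(KL)+L|J|^2(|J|+\log L))$ operations, each pass takes $\mathcal O(L|J|\gamma^2)$, and the output is one FFT of length $d$. For $|J|=2$ and $L=2\gamma-1$, a pass costs $\mathcal O(\gamma^3)$.

\begin{proof}[The Proof of Theorem \ref{thm:upper}]
Write $x_j=p(\zeta^j)$, and set
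\[
\eta=\frac{\beta\|\x\|_2^2}{\mu_J\sqrt{KL}}=\frac{d\beta\,\|p\|^2}{\mu_J\sqrt{KL}},\qquad t_*=2\sqrt{|J|}\,\eta,\qquad\varepsilon_\ell=\|\y_\ell\y_\ell^*-\x_\ell\x_\ell^*\|_F.
\]

\emph{Accuracy of the local estimates.} By \eqref{eq:adm} and Lemma \ref{lem:wdd}, the coefficients of $\widetilde R_\omega-R_\omega$ are $\widetilde N_{\omega,\alpha}/A(\omega,\alpha)$. The last two conditions in \eqref{eq:adm} force the elements of $J-J$ to be distinct modulo $K$, and the integers $|\alpha|<\gamma$ are distinct modulo $L$. Parseval's identity therefore gives
\[
\sum_{\omega\in J-J}\|\widetilde R_\omega-R_\omega\|^2\le\frac{\|N\|_F^2}{\mu_J^2KL}\le\eta^2.
\]
The $(j,k)$ entry of $\x_\ell\x_\ell^*$ is $R_{k-j}(\zeta^jz_\ell)$, and each lag $k-j$ occurs at most $|J|$ times. By the choice of $\y_\ell$, we have $\varepsilon_\ell\le2\|M_\ell-\x_\ell\x_\ell^*\|_F$. The two parts of \eqref{eq:quad} now yield
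\begin{equation}\label{eq:eps}
\frac1L\sum_\ell\varepsilon_\ell^2\le t_*^2\qquad\text{and}\qquad\max_\ell\varepsilon_\ell^2\le2\gamma t_*^2.
\end{equation}
By \eqref{eq:quad} we also have $\frac1L\sum_\ell\|\x_\ell\|^2=|J|\,\|p\|^2$. So Lemma \ref{lem:rankone}(1) gives
\begin{equation}\label{eq:rho}
|J|\,\big|\rho^2-\|p\|^2\big|\le\frac1L\sum_\ell\varepsilon_\ell\le t_*.
\end{equation}

\emph{Termination.} We claim that $\rho^2\lambda\le6t^2$ whenever $t\ge t_*$. For such $t$, Lemma \ref{lem:rankone}(1) and \eqref{eq:eps} give
\[
\lambda\|p\|^2\le Q_t(p)\le\frac1L\sum_\ell\Big(\frac{\varepsilon_\ell^2}2+t^2\,\frac{\|\y_\ell\|^2+\varepsilon_\ell}{\|\y_\ell\|^2+t}\Big)\le\frac1L\sum_\ell\Big(\frac{\varepsilon_\ell^2}2+t^2+t\varepsilon_\ell\Big)\le\frac52t^2.
\]
This proves the claim if $\rho^2\le2\|p\|^2$. Otherwise, \eqref{eq:rho} shows that $|J|\rho^2\le2t$. Testing $Q_t$ on the constant polynomial $1$ gives $\lambda\le|J|(|J|\rho^2+t)$, and again $\rho^2\lambda\le6t^2$.

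The initial value of $t$ is at most $t_*$, so the algorithm stops with $t\le T\coloneqq2t_*$. Applying the claim with the smallest permitted value of $\beta$ gives the stated number of passes. At termination $Q_t(f)\le6t^2$. Since $Q_t(f)/t^2$ is nonincreasing in $t$, we conclude that
\begin{equation}\label{eq:QT}
Q_T(f)\le6T^2=96\,|J|\,\eta^2.
\end{equation}

\emph{Local proportionality of $f$ and $p$.} We next show that
\begin{equation}\label{eq:distl}
\dist(\x_\ell,\y_\ell)^2\le\frac{2\gamma T^2}{\|\y_\ell\|^2+T}.
\end{equation}
This is trivial if $\varepsilon_\ell=0$. Otherwise, Lemma \ref{lem:rankone}(2) bounds the left side by $4\varepsilon_\ell^2/(\|\y_\ell\|^2+\varepsilon_\ell)$. If $\varepsilon_\ell\le T$, we use that this expression increases with $\varepsilon_\ell$ and that $4\le2\gamma$. If $\varepsilon_\ell>T$, we use that $4\varepsilon_\ell^2\le2\gamma T^2$ by \eqref{eq:eps}. In both cases \eqref{eq:distl} follows. Now \eqref{eq:tri}, \eqref{eq:distl}, the Cauchy--Schwarz inequality, and \eqref{eq:QT} give
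\begin{equation}\label{eq:local}
\frac1L\sum_\ell\|P_\ell p\wedge P_\ell f\|^2\le(1+2\gamma)\,Q_T(f)\le240\,\gamma\,|J|\,\eta^2.
\end{equation}

\emph{Global proportionality of $f$ and $p$.} Let $C_s(z)=p(\zeta^sz)f(z)-p(z)f(\zeta^sz)$, a polynomial of degree at most $2\gamma-2$. By Lagrange's identity and \eqref{eq:quad}, the left side of \eqref{eq:local} equals $\sum_{j,k\in J,\,j<k}\|C_{k-j}\|^2$.

For a positive $s\in J-J$, we apply Theorem \ref{thm:wr}(b) with $n=\gamma-1$ and $\theta=2\pi s/d$. By \eqref{eq:adm}, we have $n\theta\le\pi/2$, and in particular $s/d\le1/4$. Hence
\[
\sqrt{2\gamma}\,\|C_s\|\ge\|C_s\|_\infty\ge\sin\Big(\frac{\pi s}d\Big)\|\Wr(p,f)\|_\infty\ge\frac{2\sqrt2\,s}d\|\Wr(p,f)\|_\infty.
\]
The left side of \eqref{eq:local} is thus at least $4|J|\tau_J^2\|\Wr(p,f)\|_\infty^2/(\gamma d^2)$. With Lemma \ref{lem:Gamma}, this gives
\[
\|p\wedge f\|\le\Gamma(\x)\|\Wr(p,f)\|_\infty\le\sqrt{60}\,\gamma\,\Gamma(\x)\,\frac{d\eta}{\tau_J}.
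\]
All lags in $J-J$ are at most $d/4$, so $\tau_J\le\sqrt{|J|}\,d/4$. As $\|f\|=\rho$, it follows from \eqref{eq:rho} that
\[
\big|\|f\|^2-\|p\|^2\big|\le\frac{2\eta}{\sqrt{|J|}}\le\frac{d\eta}{2\tau_J}.
\]
We apply Lemma \ref{lem:rankone}(3) to the coefficient vectors of $p$ and $f$. Since $\gamma\,\Gamma(\x)\ge1$ and $\frac12+2\sqrt{60}<16$, we obtain
\[
\err(\x,\x_e)=\frac{\dist(p,f)}{\|p\|}\le16\,\gamma\,\Gamma(\x)\,\frac{d\eta}{\tau_J\|p\|^2},
\]
which is \eqref{eq:upper}.
\end{proof}

Corollary \ref{cor:masks} follows by inserting Proposition \ref{prop:masks} into \eqref{eq:upper}.

\begin{remark}\label{rem:nu}
The norm of the output does not depend on $\nu$. We may therefore define $\Psi(Y)$ to be a limit point of the outputs as $\nu\to0$. This single map satisfies \eqref{eq:upper} under the assumption \eqref{eq:beta} alone. In particular, it is exact when $N=0$.
\end{remark}

\begin{remark}
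If $3$ does not divide $d$, then the frequencies in Corollary \ref{cor:masks}(iii) need not be rows of the $d\times d$ spectrogram, but three such rows serve equally well. The noiseless measurement at frequency $k/d$ has the form $c_0+c_1\cos\phi+c_2\sin\phi$ with $\phi=2\pi sk/d$. For $k=\lfloor d/(3s)\rfloor$ we have $\phi\in(\pi/3,2\pi/3]$. The values at $0,\pm2\pi/3$ are then linear combinations of the values at $0,\pm\phi$ with uniformly bounded coefficients. So using rows $0$ and $\pm k$ changes only the absolute constant.
\end{remark}

We turn to the lower bound.

\begin{proof}[The Proof of Theorem \ref{thm:lower}]
Let $n=\gamma-1$, take $u$ and $v$ from Lemma \ref{lem:pair}, and put
\[
r=\min\Big\{1,\ \frac{\Lambda^nd^2\beta}{70\,\gamma^2\,\Theta\,\delta M\sqrt{KL}}\Big\},\qquad p^\pm=u\pm\ii rv,\qquad x_j^\pm=p^\pm(\zeta^j).
\]
By Lemma \ref{lem:pair}(2), $\|p^\pm\|^2=(1+r^2)\|u\|^2$ and $\langle p^+,p^-\rangle=(1-r^2)\|u\|^2$. Therefore
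\begin{equation}\label{eq:sep}
\|\x^+\|_2^2=\|\x^-\|_2^2\ge\frac{d\Lambda^n}\gamma,\qquad\dist(\x^+,\x^-)=2r\sqrt d\,\|u\|\ge\sqrt2\,r\,\|\x^\pm\|_2.
\end{equation}

Let $R_\omega^\pm$ be the functions $R_\omega$ associated with $p^\pm$. Let $z\in\T$, $|\omega|<\delta$, and $w=\zeta^\omega z$, so that $|z-w|\le2\pi(\delta-1)/d\le h/n$. Parts (1) and (3) of Lemma \ref{lem:pair} give
\[
|R_\omega^+(z)-R_\omega^-(z)|=2r\,|u(z)v(w)-u(w)v(z)|\le\Delta\coloneqq140\,r\,\gamma\,\Theta\,\frac\delta d.
\]
Let $Y^\pm$ be the noiseless measurements of $\x^\pm$. By \eqref{eq:expand}, every entry of $Y^+-Y^-$ has modulus at most $\Delta\|\m\|_1^2$. Also, for each $\omega$, the inner sums in \eqref{eq:expand} for the two signals differ by at most $\Delta\|\m\|_2^2$. If $K\ge2\delta-1$, then Parseval's identity in $k$ bounds the squared norm of each column of $Y^+-Y^-$ by $2\delta K\Delta^2\|\m\|_2^4$. So, for either choice of $M$,
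\[
\frac12\|Y^+-Y^-\|_F\le\frac12\Delta M\sqrt{KL}\le\frac{\beta d\Lambda^n}\gamma\le\beta\|\x^\pm\|_2^2.
\]
Thus $Y=\frac12(Y^++Y^-)$ is a noisy measurement of both $\x^+$ and $\x^-$, and \eqref{eq:beta} holds for both. By \eqref{eq:sep} and the triangle inequality, $\Psi(Y)$ has relative error at least $r/\sqrt2$ for one of them. The theorem follows because $70\sqrt2<100$.
\end{proof}

\begin{proof}[The Proof of Corollary \ref{cor:sharp}]
We apply Theorem \ref{thm:lower} with $M=\sqrt{2\delta}$ and $\beta$ small. For the upper bound we use Corollary \ref{cor:masks}(ii) and Remark \ref{rem:nu}. Together these give
\[
\frac{\Lambda^{\gamma-1}}{100\sqrt2\,\gamma^2\,\Theta}\le\frac{\delta^{3/2}\sqrt{KL}}{d^2}\,C_{\mathrm{opt}}\le512\,\gamma\,\Lambda^{\gamma-2}\Big(\frac\delta\kappa\Big)^{3/2}.
\]
If $4(\gamma-1)(\delta-1)\le d$, then $\kappa=\delta$ and $h\le2$, so $\Theta\le2\gamma^2$. This proves the first statement. In general, $\kappa\ge\min\{\delta,d/(4\gamma)\}\ge\delta/(4\gamma)$ and $\log\Theta\le h\log(\ee(2\gamma+h)/h)$. If $\gamma\to\infty$ and $\delta/d\to0$, then $h=o(\gamma)$, and hence $\log\Theta=o(\gamma)$. This proves the second statement.
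\end{proof}

\section{Future Work}\label{sec:future}

It remains to find the exponential rate when $\delta/d$ tends to a positive constant. This calls for a version of Theorem \ref{thm:wr}(a) in which the Bezoutian is known to be small on a band around the diagonal of $\T^2$, and not only on the diagonal. It would also be interesting to determine the exact power of $\gamma$ in Corollary \ref{cor:sharp}, and to decide whether the rate $\Lambda$ can be attained with $(4+o(1))\gamma$ spectrogram samples. Finally, we have not tested Algorithm \ref{alg} numerically. A study of its floating-point behavior, together with a comparison to the iterated Tikhonov method of \cite{PMVI}, would be a natural next step.

\section*{Appendix}

Here we prove Lemmas \ref{lem:rankone} and \ref{lem:wdd} and Propositions \ref{prop:masks} and \ref{prop:typical}.

\begin{proof}[The Proof of Lemma \ref{lem:rankone}]
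Let $S=\|a\|^2+\|b\|^2$ and $c=|\langle a,b\rangle|$. Part (1) follows from
\[
\varepsilon^2=\|a\|^4+\|b\|^4-2c^2=(\|a\|^2-\|b\|^2)^2+2\|a\wedge b\|^2.
\]
Since $\dist(a,b)^2=S-2c$, we also have
\[
S\dist(a,b)^2\le S^2-4c^2=(\|a\|^2-\|b\|^2)^2+4\|a\wedge b\|^2\le2\varepsilon^2.
\]
This gives (2) because $\|b\|^2+\varepsilon\le2S$, and it gives (3) because $\|a\|^2\le S$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:wdd}]
We have $x_{j+\ell d/L}=p(\zeta^jz_\ell)$. Expanding the square in \eqref{eq:Y}, with $j+\omega$ as the index of the conjugated factor, gives \eqref{eq:expand}. Inserting the coefficients of $R_\omega$, we obtain
\[
Y_{k,\ell}-N_{k,\ell}=\sum_{\omega\in\Z}\sum_{|\alpha|<\gamma}A(\omega,\alpha)\,c_{\omega,\alpha}\,\ee^{2\pi\ii\omega k/K}z_\ell^\alpha.
\]
The average \eqref{eq:Ytilde} selects one residue class of $\omega$ modulo $K$ and one residue class of $\alpha$ modulo $L$. If $L\ge2\gamma-1$, the latter contains only one integer of modulus less than $\gamma$.
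\end{proof}

\begin{proof}[The Proof of Proposition \ref{prop:masks}]
We have $\kappa\ge2$ and $4(\gamma-1)(\kappa-1)\le d$. Each of the three sets lies in $[\kappa]_0$ and has at least two elements, so the first condition in \eqref{eq:adm} holds. For $J=[k]_0$ with $k\ge2$, we have $\tau_J^2=k(k^2-1)/12\ge k^3/16$.

In case (i), $|\omega|<\kappa$ and $r\ne0$ imply $|\omega+rK|\ge\delta$, and so $A(\omega+rK,\alpha)=0$. Moreover $\mu_J\ge\mu$.

In case (ii), there is no aliasing for the same reason, with $\kappa$ in place of $\delta$. For $|\omega|\le\kappa/2$ and $|\alpha|<\gamma$, the number $\kappa A(\omega,\alpha)$ is a sum of at least $\kappa/2$ unimodular numbers. They lie on an arc of length at most $2\pi(\kappa-1)(\gamma-1)/d\le\pi/2$. Hence $\mu_J\ge1/(2\sqrt2)$, while $\tau_J\ge(\kappa/2)^{3/2}/4$.

In case (iii), $A(\omega,\alpha)$ vanishes unless $\omega\in\{0,\pm s\}$, and these three lags are distinct modulo $3$. For $|\alpha|<\gamma$ we have $|A(\pm s,\alpha)|=1/2$ and $|A(0,\alpha)|=\cos(\pi s\alpha/d)\ge1/\sqrt2$. Finally, $s\ge\kappa/2$ and $\tau_J=s/\sqrt2$. Thus $\mu_J\tau_J\ge\kappa/(4\sqrt2)\ge\kappa/6$.
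\end{proof}

\begin{proof}[The Proof of Proposition \ref{prop:typical}]
As $H$ is scale invariant, we may take the coefficients of $p$ to be independent circular complex Gaussians of variance $1/\gamma$. Let $q(t)=\ee^{-\ii(\gamma-1)t/2}p(\ee^{\ii t})$. For each $t$, the variable $q(t)$ is a standard complex Gaussian, so $\mathbb P(|q(t)|\le r)\le r^2$. It is uncorrelated with $q'(t)$, hence independent of it, and $\mathbb E|q'(t)|\le\gamma/2$.

Let $r=\epsilon/(60\gamma)$. If $\min|q|\le r$, then either $|q(0)|\le2r$ or $\int_0^{2\pi}|q'|\mathbf 1_{\{|q|\le2r\}}\,dt\ge r$. By Markov's inequality,
\[
\mathbb P(\min|q|\le r)\le4r^2+\frac{2\pi\cdot(\gamma/2)\cdot4r^2}r\le15\gamma r=\frac\epsilon4.
\]
Integrating the tail bound gives $\mathbb E\min\{|q(t)|^{-2},r^{-2}\}\le1+2\log(1/r)$. Let $B=\frac4\epsilon(1+2\log(1/r))$. A second application of Markov's inequality shows that the mean of $|q|^{-2}$ over $[0,2\pi]$ exceeds $B$ with probability at most $\epsilon/4+\epsilon/4$.

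This event contains $\{H(\x)>2B\}\cap\{\|p\|^2\le2\}$. The quantity $H(\x)$ depends only on $p/\|p\|$, which is independent of $\|p\|$, and $\mathbb P(\|p\|^2\le2)\ge1/2$. Therefore $\mathbb P(H(\x)>2B)\le\epsilon$.
\end{proof}

\end{document}
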